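# The Resolvent Complexity of Strongly Monotone Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many resolvent evaluations a deterministic method needs to solve $g\in A(u)+BT(B^*u)$, when $A$ and $T$ are maximal monotone, $A$ is strongly monotone, $B$ is known and a bound on a multiplier is given. Only resolvent evaluations are counted. For each bounded operator $B$ on a space of dimension at least two, we express this number through the singular values of $B$, up to universal factors. We do the same for the computation of the resolvent of $BTB^*$. For the latter problem we also give an explicit duality algorithm, which is exactly optimal when both ends of the spectrum of $B^*B$ have sufficient multiplicity. All lower bounds hold already for subdifferentials.

**AMS subject classification:** Primary, 47H05, 65K15; Secondary, 68Q25, 90C25.

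**Keywords.** Variational inclusions, duality algorithm, resolvent of a composition, oracle complexity.

## 1 Introduction and preliminaries

In [14], Moudafi extended the duality method of Bermúdez and Moreno [5] to the inclusion
$$g\in A(u)+BT(B^*u).\tag{1.1}$$
Here $E,V$ are real Hilbert spaces, $B:E\to V$ is bounded, linear and nonzero, $A$ and $T$ are maximal monotone, and $A$ is strongly monotone. With $J^T_\lambda=(I+\lambda T)^{-1}$ and $T_\lambda=(I-J^T_\lambda)/\lambda$, his iteration is
$$u_n=A^{-1}(g-By_n),\qquad y_{n+1}=T_\lambda(B^*u_n+\lambda y_n).\tag{1.2}$$
For large $\lambda$, the sequence $(u_n)$ converges as soon as there is a pair $(u^*,y^*)$ with
$$g-By^*\in A(u^*),\qquad y^*\in T(B^*u^*).\tag{1.3}$$

The purpose of (1.2) is to avoid the resolvent of $BTB^*$, whose evaluation is the case $A=I$ of (1.1). This resolvent is explicit when $B^*B$ is a multiple of the identity [2]. When $B^*B$ is only an isomorphism, the known formula [10] is hard to evaluate. Our aim is to measure this difficulty. Given $B$, how many resolvent evaluations are needed to find $u^*$ within $\varepsilon$?

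Suppose that $A$ is $1$-strongly monotone and $\|y^*\|\le R$. Let $\sigma_j$ and $\tau_j$ be the $j$-th largest and the $j$-th smallest singular values of $B$, and put
$$\rho=\frac{\sigma_1-\tau_1}{\sigma_1+\tau_1}\in[0,1].$$
For deterministic methods, $\dim E\ge2$ and $\varepsilon\le R\|B\|/2$, we obtain the following answers.

i) Up to universal factors, the number of evaluations for (1.1) is $\sum_j\log^+\frac{R\sigma_j}{j\varepsilon}$.

ii) For $A=I$ and $\rho\ge1/3$, it is the same sum restricted to the indices with $\sigma_j\ge j\tau_j$. The case $\rho<1/3$ is settled as well.

iii) For $A=I$ and $\rho>0$, a modification of (1.2) has error at most $R\|B\|/\sum_{i=-n}^n\rho^i$ after $n$ evaluations. No method does better if $\sigma_{2n+2}=\sigma_1$ and $\tau_{2n+2}=\tau_1$.

Errors of order $1/n$ are known for accelerated primal-dual and dual methods [3], [6], [8]. For $B=I$ and a joint primal-dual initial condition, the best leading constant is found in [9]. The factor $\rho^n$ is that of the optimally tuned Peaceman–Rachford method [11]. These estimates involve only $\sigma_1$ and $\tau_1$. The lower bounds of [9], [16], [17], [19] concern specially chosen operators, in a dimension that grows with the number of evaluations. Low-rank changes of metric are reduced to small nonlinear systems in [4]. We know of no earlier matching bounds for each individual $B$, in every dimension and at every accuracy.

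Several of our tools come from earlier work. The algorithm in iii) combines quadratic inequalities in the spirit of [7]. The upper bounds in i) and ii) use half-spaces of the type introduced in [1], together with a dimension-free version of the method of inscribed ellipsoids [18], a method applied to fixed points in [12]. The lower bounds use resisting oracles [15]. To reuse dimensions, our oracle freezes the nearly tight constraints, as is done in discrepancy theory [13].

**The model.** Dividing (1.1) by a constant, we take $A$ to be $1$-strongly monotone. A pair $(A,T)$ is *admissible* if (1.3) has a solution with $\|y^*\|\le R$. A *method* knows $B$, $g$ and $R$. Each of its *calls* evaluates either $J^T_\lambda(\xi)$ with $\lambda>0$, or $(A+\mu I)^{-1}(v)$ with $\mu\ge0$. The points, the parameters and the output are arbitrary deterministic functions of the previous answers.

Let $\mathcal N$ be the least number of calls with which some method finds $u^*$ within $\varepsilon$ for all admissible pairs. Let $\mathcal N_0$ be the same number when it is known that $A=I$. By translation and scaling, both depend only on $B/\|B\|$ and $\varepsilon/(R\|B\|)$. In the proofs we therefore take $\|B\|=R=1$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such factors.

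**Singular values.** We write $Q=B^*B$. For $j\le\dim E$,
$$\sigma_j=\sup_{\dim W=j}\ \inf_{y\in W,\ \|y\|=1}\|By\|,\qquad \tau_j=\inf_{\dim W=j}\ \sup_{y\in W,\ \|y\|=1}\|By\|,$$
and $\sigma_j=0$ for $j>\dim E$. The spectral subspace of $Q^{1/2}$ for $(s,\infty)$ has dimension less than $j$ if $s\ge\sigma_j$, and at least $j$ if $0\le s<\sigma_j$. The same is true of $(BB^*)^{1/2}$, and the analogous statement for $Q^{1/2}$ holds with $\tau_j$ and $[0,s)$. We put
$$m=\sup\{j:\ \sigma_j>0,\ \sigma_j\ge j\tau_j\}\in\{1,2,\dots,\infty\}.$$

**Records.** A *record* is a quadruple $(x,y,p,q)\in E^2\times\mathbb R^2$ with $p+q=\langle x,y\rangle$. It answers the call $(\lambda,\xi)$ if $x+\lambda y=\xi$. A finite family of records is *consistent* if
$$p_l+q_{l'}\ge\langle x_l,y_{l'}\rangle\quad\text{for all } l,l'.$$
In that case $\phi=\max_l(\langle\cdot,y_l\rangle-q_l)$ satisfies $\phi(x_l)=p_l$, $\phi^*(y_l)=q_l$ and $y_l\in\partial\phi(x_l)$.

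To prove lower bounds with $A=I$ and $g=0$, we answer the calls by consistent records. We also keep a record $(\bar x,\bar y,\bar p,\bar q)$ with $\bar x=-Q\bar y$, called the *centre* and initially zero. If the centre is consistent with the answers, then $(-B\bar y,\bar y)$ solves (1.3) for an operator $\partial\phi$ that gives these answers.

Records and calls are written relative to the centre, that is, as
$$\big(x-\bar x,\ y-\bar y,\ p+\bar q-\langle x,\bar y\rangle,\ q+\bar p-\langle\bar x,y\rangle\big)\quad\text{and}\quad\xi-\bar x-\lambda\bar y.$$
This change preserves consistency. The centre is then consistent with the answers if and only if all $p_l,q_l\ge0$. To *move the centre by $e$* is to replace it with $(-Qe,e,-\frac12\|Be\|^2,-\frac12\|Be\|^2)$. This adds $e$ to $\bar y$ and turns $(x,y,p,q)$ into
$$\big(x+Qe,\ \ y-e,\ \ p-\langle x,e\rangle-\tfrac12\|Be\|^2,\ \ q+\langle y,Qe\rangle-\tfrac12\|Be\|^2\big).\tag{1.4}$$

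## 2 The main results

### 2.1 An exactly optimal duality algorithm

Let $A=I$. If $\rho=0$, then $Q=\nu I$ for some $\nu>0$, and the single call $y^*=T_\nu(B^*g)$ solves the problem. For $\rho>0$, define
$$d_n=\sum_{i=-n}^n\rho^i,\qquad a_n=d_n^2-1,\qquad \lambda_n=\|B\|^2\,\frac{d_{n+1}-d_n}{d_{n+1}+d_n},\qquad H_n=\|B\|^2I+a_nQ.$$
Starting from $y_0=0$, we propose the scheme
$$\begin{cases}u_n=g-By_n,\\ h_n=T_{\lambda_n}(B^*u_n+\lambda_ny_n)-y_n,\\ y_{n+1}=y_n+\frac12(a_{n+1}-a_n)H_{n+1}^{-1}(Q+\lambda_nI)h_n.\end{cases}\tag{2.1}$$
Its analysis rests on one inequality.

**Lemma 2.1** *Let $A=I$, $y\in E$, $\lambda>0$, $u=g-By$, $h=T_\lambda(B^*u+\lambda y)-y$ and $e=y^*-y$. Then*
$$\langle(Q+\lambda I)h,e\rangle\ge\lambda\|h\|^2+\|Be\|^2.$$

**Proof.** Apply the monotonicity of $T$ to $y+h\in T(B^*u-\lambda h)$ and $y+e\in T(B^*u-Qe)$. ∎

**Theorem 2.1** *Let $A=I$ and $\rho>0$.*

*(a) For every admissible $T$, the iterates of (2.1) satisfy $\|u_n-u^*\|\le R\|B\|/d_n$.*

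*(b) If $\sigma_{2n+2}=\sigma_1$ and $\tau_{2n+2}=\tau_1$, then no method with $n$ calls has a smaller worst-case error, even over subdifferentials of polyhedral convex functions.*

**Proof.** Write $\tau=\tau_1=(1-\rho)/(1+\rho)$. We have
$$d_{n+1}-d_n=\rho^{-n-1}+\rho^{n+1},\qquad \tau(d_{n+1}+d_n)=\rho^{-n-1}-\rho^{n+1}.$$
Hence $\lambda_n^2-\tau^2=4/(d_{n+1}+d_n)^2$, so that $\tau<\lambda_n<1$ and
$$a_n=\frac{1+\tau^2-2\lambda_n}{\lambda_n^2-\tau^2},\qquad a_{n+1}=\frac{1+\tau^2+2\lambda_n}{\lambda_n^2-\tau^2}.\tag{2.2}$$

(a) From $(Q-I)(Q-\tau^2I)\le0$ and (2.2) we get $(Q+\lambda_nI)^2\le(\lambda_n^2-\tau^2)H_{n+1}$. Put $e_n=y^*-y_n$ and $b=a_{n+1}-a_n=4\lambda_n/(\lambda_n^2-\tau^2)$. Then
$$\langle H_{n+1}e_{n+1},e_{n+1}\rangle\le\langle H_ne_n,e_n\rangle+b\Big(\|Be_n\|^2-\langle(Q+\lambda_nI)h_n,e_n\rangle+\lambda_n\|h_n\|^2\Big).$$
The bracket is nonpositive by Lemma 2.1. Therefore $d_n^2\|Be_n\|^2\le\langle H_ne_n,e_n\rangle\le1$.

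(b) Suppose first that $1$ and $\tau^2$ are eigenvalues of $Q$ of multiplicity at least $2n+2$. Fix $s_0>0$. We arrange that all answers satisfy $p_l,q_l\ge s_i/2$ after $i$ calls.

Let $(\lambda,\xi)$ be the next call. In each of the two eigenspaces, choose a unit vector orthogonal to $\xi$, to $\bar y$ and to all $x_l,y_l$. Choose a combination $e$ of these two vectors, and define $s_{i+1}$, so that
$$\|Qe\|=\lambda_i\|e\|,\qquad\|e\|\,\|Qe\|+\|Be\|^2=2s_i,\qquad s_{i+1}=s_i-\|Be\|^2.\tag{2.3}$$
Since $e$ is not an eigenvector, $2s_{i+1}=\|e\|\|Qe\|-\|Be\|^2>0$.

Let $w$ be the unit vector in the direction of $e/\|e\|-Qe/\|Qe\|$. Then $\langle-Qe,w\rangle\langle e,w\rangle=s_{i+1}$. The projections $x^\circ,y^\circ$ of $-Qe,e$ on $w^\perp$ therefore satisfy $\langle x^\circ,y^\circ\rangle=-s_i$. They are orthogonal to all $x_l,y_l$, so the record $(x^\circ,y^\circ,-s_i/2,-s_i/2)$ is consistent with the previous answers.

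Let $\phi$ be the function defined by this enlarged family. Answer the call by the record $(x,y,\phi(x),\phi^*(y))$ with $y\in\partial\phi(x)$ and $x+\lambda y=\xi$. Since $\xi$ and all slopes of $\phi$ lie in $w^\perp$, so do $x$ and $y$. Consistency with the added record gives
$$p-\langle x,e\rangle\ge s_i/2,\qquad q+\langle y,Qe\rangle\ge s_i/2.$$
The previous answers satisfy these inequalities too. Move the centre by $e$. By (1.4), all answers now satisfy $p_l,q_l\ge s_{i+1}/2$.

The identity $(Q-I)(Q-\tau^2I)e=0$ and (2.3) give
$$s_i+s_{i+1}=\lambda_i\|e\|^2,\qquad(1+\tau^2)(s_i-s_{i+1})=(\lambda_i^2+\tau^2)\|e\|^2.$$
With (2.2), this yields $\|e\|^2=a_{i+1}s_{i+1}-a_is_i$. Each move is orthogonal to $\bar y$, so $\|\bar y\|^2=a_ns_n$ after $n$ calls.

Finally, choose $e$ orthogonal to $\bar y$ and to all $x_l,y_l$, with $Qe=e$ and $\|e\|^2=s_n$. Both moves $\pm e$ give consistent centres. Their multipliers have norm $d_n\sqrt{s_n}$, and the two solutions are $2\sqrt{s_n}$ apart. The ratio $s_n/s_0$ does not depend on the method. Choosing $s_0$ so that $d_n\sqrt{s_n}=1$ proves the claim.

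In general, an end point that is not such an eigenvalue lies in the essential spectrum. We then use vectors from a spectral subspace of arbitrarily small width. This subspace is infinite-dimensional, so the orthogonality conditions on $e$ and $Qe$ can still be met exactly. We keep the last two equations of (2.3), and $\|Be\|^2=s_n$ in the final move. As the width tends to zero, $s_n/s_0$ and $\|\bar y\pm e\|^2/s_0$ tend to their previous values, uniformly in the method. A slightly smaller $s_0$ completes the proof. ∎

The hypothesis of (b) holds for every $n$ when both ends of the spectrum of $Q$ are essential. If in addition $\tau_1=0$, the optimal error is exactly $R\|B\|/(2n+1)$.

### 2.2 The complexity for an arbitrary operator $B$

Three more lemmas are needed. For the first, let $X$ be a Hilbert space with closed unit ball $U$, let $Z$ be a continuous nonnegative quadratic form on $X$, and let $z_0\in X$. By an *ellipsoid* we mean a set $\mathcal E=z+(I+\Sigma)^{1/2}U$, where $\Sigma=\sum_aw_a\otimes w_a$ is a finite sum. Its *value* is
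$$\operatorname{val}\mathcal E=\log\det(I+\Sigma)-\sum_aZ(w_a)-Z(z-z_0).\tag{2.4}$$
The sum in (2.4) is a linear nondecreasing function of $\Sigma$.

**Lemma 2.2** *Suppose that $\mathcal E_2$ lies in a closed half-space whose boundary contains the centre of $\mathcal E_1$. Then the closed convex hull of $\mathcal E_1\cup\mathcal E_2$ contains an ellipsoid of value at least*
$$\tfrac12(\operatorname{val}\mathcal E_1+\operatorname{val}\mathcal E_2)+\log\tfrac98.$$

**Proof.** Write $\mathcal E_j=z_j+G_j^{1/2}U$ and $d=(z_2-z_1)/2$. Put
$$S=(G_1^{-1/2}G_2G_1^{-1/2})^{1/2},\qquad G=G_1^{1/2}SG_1^{1/2}.$$
These operators equal the identity on the orthogonal complement of a common finite-dimensional subspace. The geometric mean $G$ satisfies $I\le G\le(G_1+G_2)/2$ and $(\det G)^2=\det G_1\det G_2$. For $f\in X$ and $b_j=\langle G_jf,f\rangle^{1/2}$, the Cauchy–Schwarz inequality gives $\langle Gf,f\rangle\le b_1b_2$.

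Relative to $(z_1+z_2)/2$, the support function of the hull at $f$ is $h=\max(b_1-\langle d,f\rangle,\ b_2+\langle d,f\rangle)$. Thus $h^2\ge b_1b_2+\langle d,f\rangle^2$ and $h\ge(b_1+b_2)/2$. The hull therefore contains the two ellipsoids with centre $(z_1+z_2)/2$ defined by
$$G'=G+d\otimes d,\qquad G''=(G_1+G_2+2G)/4.$$
Both operators lie between $I$ and $(G_1+G_2)/2+d\otimes d$. By the parallelogram law, the amount subtracted in (2.4) is at most the average of the amounts for $\mathcal E_1$ and $\mathcal E_2$.

Now let $f$ be the inner normal of the half-space, so that $2\langle d,f\rangle\ge b_2$. If $b_2\ge b_1/2$, then
$$\frac{\det G'}{\det G}=1+\langle G^{-1}d,d\rangle\ge1+\frac{\langle d,f\rangle^2}{b_1b_2}\ge\frac98.$$
Otherwise one of the eigenvalues $s$ of $S$ is less than $1/2$, and $\det G''/\det G=\prod(1+s)^2/(4s)\ge9/8$. ∎

The second lemma answers a call while keeping prescribed margins.

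**Lemma 2.3** *Let $r>0$, and let $\Psi_1,\Psi_2$ be convex $r$-Lipschitz functions on $E$, equal to $r^2$ at $0$. Let $\Lambda$ be bounded, self-adjoint and coercive, with an eigenvector $w$ of norm $\sqrt2$. Let $x^\circ,y^\circ,\xi\in E$ satisfy*
$$\langle x^\circ,w\rangle\le-5r,\qquad\langle y^\circ,w\rangle\le-5r,\qquad\langle\xi-x^\circ-\Lambda y^\circ,w\rangle=0.$$
*Suppose that a consistent family satisfies*
$$p_l\ge\Psi_1(x_l)+r|\langle x_l-x^\circ,w\rangle|,\qquad q_l\ge\Psi_2(y_l)+r|\langle y_l-y^\circ,w\rangle|.\tag{2.5}$$
*Then there is a record consistent with this family such that $x+\Lambda y=\xi$, $p\ge\Psi_1(x)$ and $q\ge\Psi_2(y)$.*

**Proof.** Let $F_1$ be the maximum of $\Psi_1$ and the functions $\langle\cdot,y_l\rangle-q_l$. Let $F_2$ be the maximum of $\Psi_2$ and the functions $\langle x_l,\cdot\rangle-p_l$. It suffices to show that
$$\min\{F_1(x)+F_2(y)-\langle x,y\rangle:\ x+\Lambda y=\xi\}\le0.\tag{2.6}$$
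On the constraint set the objective is strongly convex in $y$, so the minimum is attained. By the optimality condition, its value is unchanged when each $F_i$ is replaced by a suitable tangent affine function. This function is a convex combination of the listed affine pieces and of an affine minorant $\ell_i$ of $\Psi_i$. Let $t_i$ be the weight of $\ell_i$.

Write $\Lambda w=\nu w$. Choose $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=r$ and $t_2\mu_2=\nu t_1\mu_1$. Replace $\ell_1,\ell_2$ by
$$\ell_1(x)-\mu_1\langle x-x^\circ,w\rangle,\qquad\ell_2(y)-\mu_2\langle y-y^\circ,w\rangle.$$
This does not change the objective on the constraint set.

We claim that every piece $\langle\cdot,y'\rangle-q'$ of the first combination and every piece $\langle x',\cdot\rangle-p'$ of the second satisfy
$$p'+q'\ge\langle x',y'\rangle.\tag{2.7}$$
If both pieces come from the family, this is consistency. If exactly one does, it follows from (2.5). If neither does, evaluation at $0$ gives $p'+q'\ge5r(\mu_1+\mu_2)-2r^2=3r^2$, whereas
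$$\langle x',y'\rangle\le(r+\sqrt2\mu_1)(r+\sqrt2\mu_2)<3r^2.$$

By bilinearity, (2.7) also holds for the two combinations themselves. At $y=y'$ and $x=\xi-\Lambda y'$, the objective equals $\langle x',y'\rangle-p'-q'\le0$. This proves (2.6). ∎

**Lemma 2.4** *Let $A=I$. Every method with $n$ calls has error at least $(c\rho)^{n+1}R\|B\|$ for some admissible $T=\nabla\phi$.*

**Proof.** We may assume $\rho>0$ and $g=0$. Fix a smooth radial function $\chi$, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. There is a universal $c_0\le1/8$ such that $\frac12\|x\|^2+\chi(x)\langle b,x\rangle$ is convex whenever $\|b\|\le2c_0$.

We maintain a smooth convex function $\phi$ that gives all previous answers. We also maintain an open ball, of radius $r$ and centre $\bar x=-Q\bar y$, that contains no previous answer and on which $\nabla\phi(x)=\bar y+x-\bar x$. Initially $\phi=\frac12\|\cdot\|^2$, $\bar y=0$ and $r=1$.

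For $\|e\|=c_0r$, add $\chi((x-\bar x)/r)\langle e+Qe,x-\bar x\rangle$ to $\phi$. The result is convex and gives the same previous answers. Its gradient has the required form, with $\bar y+e$ and $\bar x-Qe$, on the ball of radius $r/4$. If its answer $x$ to the next call $(\lambda,\xi)$ lies in that ball, then
$$(1+\lambda)(x-\bar x+Qe)=\xi-\bar x-\lambda\bar y+(Q-\lambda I)e.$$
Now $\|Q-\lambda I\|\ge\max\{(1-\tau_1^2)/2,\ \lambda-1\}\ge\rho(1+\lambda)/8$. We can thus choose the direction and sign of $e$ so that $\|x-\bar x+Qe\|\ge c_0\rho r/16$. We take this number as the new radius.

After $n$ calls, make a last modification with $\pm e$, where $\|Be\|\ge\|e\|/2$. Both multipliers have norm at most $2c_0\le1$, and the solutions are at least $c_0(c_0\rho/16)^n$ apart. ∎

We can now give the general result.

**Theorem 2.2** *Let $\dim E\ge2$ and $0<\varepsilon\le R\|B\|/2$. Then*

*(i)* $\displaystyle\ \mathcal N\asymp\sum_{j\ge1}\log^+\frac{R\sigma_j}{j\varepsilon}$;

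*(ii)* $\displaystyle\ \mathcal N_0\asymp\sum_{1\le j\le m}\log^+\frac{R\sigma_j}{j\varepsilon}\ $ *if $\rho\ge1/3$;*

*(iii)* $\displaystyle\ \mathcal N_0\asymp1+\frac{\log(R\|B\|/\varepsilon)}{\log(1/\rho)}\ $ *if $0<\rho<1/3$, and $\mathcal N_0=1$ if $\rho=0$.*

*The implied constants are universal. The lower bounds remain true when $A$ and $T$ are required to be subdifferentials.*

**Proof.** The constant operators $T\equiv\pm y$ show that at least one call is needed. Part (iii) then follows from Lemma 2.4 and Theorem 2.1(a), since $d_n\ge\rho^{-n}$. For (i) and (ii), Steps 1 and 2 prove the upper bounds and Steps 3 to 6 prove the lower bounds.

*Step 1. Norms and cuts.* In case (ii) with $m<\infty$, put $r_*=\sigma_{m+1}/(m+1)$. Otherwise put $r_*=0$. Let $\delta=0$ in case (i) and $\delta=1$ in case (ii). For $i\ge0$, define
$$r_i=2^{-i},\qquad t_i=\max(r_i,r_*),\qquad k_i=\min\{j:\sigma_j\le jt_i\},\qquad\mu_i=k_it_i^2.$$
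Then $k_0=1$ and $k_i\le k_{i+1}\le2k_i$. For $e=(e_1,e_2)\in X=V\times E$, set
$$\|e\|_i^2=64r_i^{-2}\big(k_i\|e_1\|^2+\mu_i^{-1}\|B^*e_1\|^2+\mu_i\|e_2\|^2+k_i^{-1}\|Be_2\|^2\big),$$
$$Z_i(e)=256k_ir_i^{-2}\big(\|e_1\|^2+r_i^2\|e_2\|^2+\delta\|Be_2\|^2\big).$$
Let $U_i$ be the closed unit ball of $\|\cdot\|_i$. A comparison of coefficients gives
$$\|e\|_i\le\|e\|_{i+1}\le4\|e\|_i,\qquad Z_i\le Z_{i+1}.\tag{2.8}$$

Let $\Pi_i$ be the spectral projection that removes the singular values larger than $k_it_i$ in both $V$ and $E$. If $t_i>r_i$, let it also remove those smaller than $t_i$ in $E$; in that case $k_i=m+1$ and $t_i<\tau_{m+1}$. The projection $\Pi_i$ is orthogonal for both $\|\cdot\|_i$ and $Z_i$, and
$$\dim\ker\Pi_i\le3k_i,\qquad2\|\Pi_ie\|_i^2\le Z_i(e),\qquad\Pi_0=I.\tag{2.9}$$

A *step of level $i$* at $z=(u,y)$ uses two calls to compute
$$h_1=(A+k_iI)^{-1}(k_iu+g-By)-u,\qquad h_2=T_{\mu_i}(B^*u+\mu_iy)-y.$$
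Put $\omega^2=k_i\|h_1\|^2+\mu_i\|h_2\|^2$, and define the linear form
$$f(e)=\langle h_1,k_ie_1+Be_2\rangle+\langle h_2,\mu_ie_2-B^*e_1\rangle.$$
The Cauchy–Schwarz inequality gives $|f(e)|\le\omega r_i\|e\|_i/8$, because the cross terms cancel.

For $e=(u^*,y^*)-z$, the assumptions on $A$ and $T$ give
$$\langle k_ih_1-Be_2,e_1-h_1\rangle\ge\|e_1-h_1\|^2,\qquad\langle B^*e_1+\mu_ih_2,e_2-h_2\rangle\ge0.$$
Adding these, we obtain $f(e)\ge\omega^2+\|e_1-h_1\|^2\ge\frac12\omega^2+\frac13\|e_1\|^2$. The step thus produces a concave function of $z'=(u',y')$,
$$\psi(z')=f(z'-z)-\tfrac12\omega^2-\tfrac13\|u'-u\|^2,$$
with $\psi(u^*,y^*)\ge0$. Since $\frac12\omega^2+r_i^2/24\ge\omega r_i/4$, we also have
$$\psi(z')\ge r_i^2/24\quad\Longrightarrow\quad f(\cdot-z)\ge0\ \text{ on }\ z'+2U_i.\tag{2.10}$$

*Step 2. The method.* One call gives $u_0=A^{-1}g$. The pair $(u^*,y^*)$ lies in
$$K_0=\{(u,y):\ \|u-u_0\|\le1,\ \|y\|\le1\}.$$
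In case (ii) we add the equation $u=g-By$ to this definition. At any time, let $K$ be the subset of $K_0$ on which all functions $\psi$ produced so far are nonnegative.

Phase $i=0,1,\dots$ makes steps of level $i$ as long as the projection of $K$ on $V$ has diameter greater than $r_i$. Let $K_i$ be the set $K$ at the start of the phase, and choose $z_i\in K_i$. The projection of $K_i$ has diameter at most $2r_i$, so
$$Z_i\le Ck_i\quad\text{on }K_i-K_i.\tag{2.11}$$

Let $K'$ be the subset of $K$ on which all functions $\psi$ of the current phase are at least $r_i^2/24$. While the phase lasts, $K$ has two points whose first components are more than $r_i$ apart. Every $\psi$ is at least $r_i^2/12$ at their midpoint $\hat z$. By concavity,
$$\tfrac12(\hat z+K)\subset K'.\tag{2.12}$$

Define values by (2.4), using $\|\cdot\|_i$, $Z_i$ and $z_i$. Let $\Phi_i(K')$ be the supremum of the values of the ellipsoids contained in the closed convex set $K'+2U_i$. Each step is made at the centre of such an ellipsoid of value at least $\Phi_i(K')-1/10$.

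By (2.10) and Lemma 2.2, each step lowers $\Phi_i(K')$ by at least $2\log\frac98-\frac1{10}>\frac1{10}$. (If $f=0$, the phase ends at once.) By (2.11), $\Phi_i(K')\ge-Ck_i$ as long as $K'\ne\emptyset$. Hence the phase has a finite number $n_i$ of steps whenever $\Phi_i(K_i)<\infty$. Moreover $\Phi_i(K_i)\ge0$ for all $i$, and $\Phi_0(K_0)=0$ by (2.9).

We claim that
$$\Phi_{i+1}(K_{i+1})\le\Phi_i(K_i)-(n_i-1)/10+Ck_i.\tag{2.13}$$
Take $K'$ and $\hat z$ as they are just before the last step of phase $i$. If $n_i=0$, take $K'=K_i$ and $\hat z=z_i$.

Consider an ellipsoid of level $i+1$ contained in $K_{i+1}+2U_{i+1}$, with centre $z$ and vectors $w_a$. The set $\{z+\sum_as_aw_a:\sum_as_a^2\le1\}$ lies in $K_{i+1}+2U_i$. By (2.12), its image under $z'\mapsto(\hat z+z')/2$ lies in $K'+U_i$. Adding $U_i$, we see that $K'+2U_i$ contains the ellipsoid of level $i$ with centre $(\hat z+z)/2$ and vectors $w_a/2$.

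We compare the two values. By (2.8) and (2.11),
$$Z_i\big(\tfrac12(\hat z+z)-z_i\big)\le Z_{i+1}(z-z_{i+1})+Ck_i,\qquad Z_i(w_a/2)\le\tfrac14Z_{i+1}(w_a).$$
Let $\Gamma$ be the Gram matrix of the $w_a$ at level $i+1$. The Gram matrix of the $w_a/2$ at level $i$ is at least $\Gamma/64$. Apart from the $3k_{i+1}$ largest ones, the eigenvalues of $\Gamma$ have sum at most $\sum_a\|\Pi_{i+1}w_a\|_{i+1}^2$. Hence (2.9) gives
$$\log\det(I+\Gamma)-\log\det(I+\Gamma/64)\le3k_{i+1}\log64+\tfrac12\sum_aZ_{i+1}(w_a).$$
It follows that $\Phi_{i+1}(K_{i+1})\le\Phi_i(K')+Ck_i$, which proves (2.13).

Stop after the first phase $L$ with $r_L\le\varepsilon$, and return the first component of a point of $K$. By (2.13), the number of calls is at most $C\sum_{i\le L}k_i$.

Now $k_i-1$ counts the indices $j$ with $\sigma_j>jt_i$, and in case (ii) these satisfy $j\le m$. A given $j$ is counted for at most $\log_2^+(\sigma_j/(j\varepsilon))$ values of $i\le L-2$. The last two phases are controlled by $k_{i+1}\le2k_i$, and $L+1\le C\log(1/\varepsilon)$. This proves both upper bounds.

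*Step 3. Preparation of the lower bound.* Let $A=I$, $g=0$ and $\rho\ge1/3$, and let $\mathcal S_0$ be the sum in (ii). We shall prove, for every $0<\varepsilon<1$, that
$$\mathcal S_0\le C(\mathcal N_0+1).\tag{2.14}$$
By Lemma 2.4,
$$\log(1/\varepsilon)\le C(\mathcal N_0+1).\tag{2.15}$$
Let $J$ be the largest $j\le m$ with $\sigma_j\ge j\varepsilon$. If $J<2^{14}$, then (2.15) suffices. Otherwise let $\bar k$ be the largest power of two with $16\bar k\le J$. From now on $k$ ranges over the powers of two from $2^{10}$ to $\bar k$. Put $b_k=\sigma_{2k}/2$, so that
$$b_{\bar k}\ge8\bar k\max(\varepsilon,\tau_J).\tag{2.16}$$

There are mutually orthogonal closed $Q$-invariant subspaces $E_k^+$, $E_k^-$ and $E^0\ne\{0\}$, with $\dim E_k^\pm\ge k$, such that
$$Q\ge b_k^2\ \text{ on }E_k^+,\qquad Q\le b_{\bar k}^2/\bar k^2\ \text{ on }E_k^-,\qquad Q\ge b_{\bar k}^2\ \text{ on }E^0.$$
Indeed, the relevant spectral subspaces have dimensions at least $2k$, $J$ and $2\bar k$. Proceed by increasing $k$, and select eigenvectors as long as the spectral subspace is finite-dimensional. An infinite-dimensional invariant subspace splits into any finite number of such subspaces, so it accommodates all remaining choices.

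Let $D$ equal $b_k/\sqrt k$ on $E_k^\pm$, $Q^{1/2}$ on $E^0$, and $I$ on the orthogonal complement of all these spaces. We use the coordinates $D^{-1}x$ and $Dy$, which preserve $\langle x,y\rangle$. The operator $Q$ becomes $\tilde Q=D^{-2}Q$, and
$$\tilde Q\ge k\ \text{ on }E_k^+,\qquad\tilde Q\le1/k\ \text{ on }E_k^-,\qquad\tilde Q=I\ \text{ on }E^0.$$
Formula (1.4) holds with $\tilde Q$ and $\langle\tilde Qe,e\rangle$ in place of $Q$ and $\|Be\|^2$. A call becomes an equation $x+\Lambda y=\xi$, where $\Lambda=\lambda D^{-2}$ is scalar on each $E_k^+\oplus E_k^-$.

Write $x^\pm$ for the projection of $x$ on $\bigoplus_kE_k^\pm$. Given $k$ and $r>0$, define
$$|x|_\pm^2=\|x-x^\pm\|^2+\frac{\|x^\pm\|^2}k,\qquad\Psi_1(x)=r\sqrt{r^2+|x|_+^2},\qquad\Psi_2(y)=r\sqrt{r^2+|y|_-^2}.$$
Each answer has two *loads*, $\Psi_1(x_l)/p_l$ and $\Psi_2(y_l)/q_l$. We list all loads as $\pi_\nu$. With $\eta=10^{-6}$ and a universal constant $C_1$, we shall have after each answer
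$$0<\pi_\nu\le1,\qquad\sum_\nu\pi_\nu^2\le\eta k+C_1.\tag{2.17}$$

Let $M=\max(108,C_1/\eta)$. Before each call we may increase $k$, and we multiply $r$ by a factor at most $\exp(-M/k)$. Then (2.17) implies
$$\pi_\nu\le\exp(-M/k),\qquad\sum_\nu\pi_\nu^2\le\eta k.\tag{2.18}$$

*Step 4. Answering a call.* Assume (2.18). Fix linear isometries $v\mapsto v^\pm$ from $\mathbb R^k$ into $E_k^\pm$. For $v\in\mathbb R^k$, set
$$w=v^++v^-,\qquad e=6r(v^--\tilde Q^{-1}v^+),\qquad e'=-\tilde Qe=6r(v^+-\tilde Qv^-).$$
If $\|v\|=1$, then
$$\langle e,w\rangle\ge5r,\qquad\langle e',w\rangle\ge5r,\qquad\max\{|e'|_+^2,\ |e|_-^2,\ \langle\tilde Qe,e\rangle\}\le72r^2/k.\tag{2.19}$$

To a load $\pi_\nu=\Psi_1(x)/p$ attach the following linear forms in $v$:
$$\alpha_\nu=\frac{\langle x,e'\rangle_+}{r^2+|x|_+^2},\qquad\beta_\nu=\frac{\langle x,e\rangle}p,\qquad\gamma_\nu=\frac{r\langle x,w\rangle}p.$$
For a load $\Psi_2(y)/q$, use $y$, $q$ and $|\cdot|_-$ instead, and exchange $e$ with $e'$. The norms of the three forms are at most $9/\sqrt k$, $12\pi_\nu$ and $2\sqrt k\,\pi_\nu$, respectively.

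The quadratic form $\Theta=\sum_\nu(\beta_\nu^2+\gamma_\nu^2/k)$ has trace at most $148\eta k$. Hence $\Theta(v)\le\|v\|^2/8$ on a subspace of codimension at most $k/4$. Within this subspace, impose the following linear conditions:

- $\alpha_\nu=\beta_\nu=\gamma_\nu=0$ whenever $\pi_\nu>1/100$, which concerns at most $k/100$ loads;
- $\sum_\nu\pi_\nu^2(\beta_\nu-\alpha_\nu)=0$;
- $\langle\xi,w\rangle=0$;
- in the original coordinates, the move $D^{-1}e$ is orthogonal to $\bar y$.

They leave a subspace $W$ of dimension at least $k/2$. The polyhedron $\{v\in W:\ |\gamma_\nu|\le1/2\text{ for all }\nu\}$ either contains a line through $0$ or has a vertex. At a vertex at least $k/2$ constraints are active, so $\Theta(v)\ge1/8$ and $\|v\|\ge1$. In either case the polyhedron contains a unit vector $v$. We choose it and move the centre by the corresponding $e$.

We apply Lemma 2.3 in the new coordinates, with $x^\circ=-e'$ and $y^\circ=-e$. Before the move we had $p_l,q_l\ge r^2$. Therefore, by (1.4) and (2.19), condition (2.5) follows from
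$$\pi_\nu\sqrt{1-2\alpha_\nu+72/k}\le1-\beta_\nu-|\gamma_\nu|-36/k.$$
If $\pi_\nu>1/100$, the three forms vanish, and this holds because $\pi_\nu\le\exp(-108/k)$. Otherwise the left side is at most $1/50$ and the right side exceeds $1/4$. Lemma 2.3 thus provides an answer, and all loads, old and new, lie in $(0,1]$.

After the move, the square of an old load is at most
$$\pi_\nu^2\,\frac{1-2\alpha_\nu+72/k}{(1-\beta_\nu-36/k)^2}\le\pi_\nu^2\Big(1+2(\beta_\nu-\alpha_\nu)+C(\alpha_\nu^2+\beta_\nu^2+1/k)\Big).$$
Here we used Taylor's formula on the range $|\alpha_\nu|\le0.3$, $|\beta_\nu|\le0.12$. On summation the first-order terms cancel. The remainders have bounded sum, since $\alpha_\nu^2\le81/k$, $\sum\pi_\nu^2\le\eta k$ and $\sum\beta_\nu^2\le1/8$. The new answer adds at most $2$. This gives (2.17), with a constant $C_1$ that does not depend on $M$.

*Step 5. Counting the calls.* Put $\theta_k=b_k/\bar k$ for $k\le\bar k$, and $\theta_{2\bar k}=4\varepsilon$. These numbers are nonincreasing, and $\theta_{\bar k}\ge8\varepsilon$ by (2.16). For each $k$ in increasing order, answer
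$$N_k=\Big\lfloor\frac kM\log\frac{\theta_k}{\theta_{2k}}\Big\rfloor$$
calls as in Step 4, using $r=\theta_k\exp(-Ml/k)$ for the $l$-th of them.

In the original coordinates, each move is orthogonal to $\bar y$ and has squared norm at most $72kr^2/b_k^2$. Hence
$$\|\bar y\|^2\le\sum_k\frac{72k}{b_k^2}\cdot\frac{k\theta_k^2}{2M}=\frac{36}M\sum_k\frac{k^2}{\bar k^2}\le\frac12.$$

At the end, (2.17) holds with $r\ge4\varepsilon$. Let $v^0$ be a unit vector of $E^0$. By (1.4), both moves $\pm2\varepsilon v^0$ leave all $p_l,q_l\ge0$. In the original coordinates they have norm at most $2\varepsilon/b_{\bar k}\le1/4$, so both centres give admissible problems. Their solutions are $4\varepsilon$ apart. Thus $\mathcal N_0>\sum_kN_k$.

Since $\bar k\le1/\varepsilon$, there are at most $\log_2(1/\varepsilon)$ values of $k$. Summation by parts and (2.15) now give
$$\sum_kk\log\frac{\theta_k}{4\varepsilon}\le C(\mathcal N_0+1).\tag{2.20}$$
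In particular $\bar k\le C(\mathcal N_0+1)$. For $2k<j\le4k$ we have
$$\log\frac{\sigma_j}{j\varepsilon}\le\log\frac{\theta_k}{4\varepsilon}+\log\frac{4\bar k}k,$$
and $\sum_kk\log(4\bar k/k)\le C\bar k$. So (2.15) and (2.20) bound the sum of the first $4\bar k$ terms of $\mathcal S_0$. The terms are nonincreasing and $J<32\bar k$, which proves (2.14).

*Step 6. The lower bound in (i).* Let $J$ now be the largest $j$ with $\sigma_j\ge j\varepsilon$. Put $J'=\max(1,\lfloor J/2\rfloor)$, so that $2J'\le\dim E$. For $j\le J'$, choose orthonormal vectors $v_j$ in the spectral subspaces of $(BB^*)^{1/2}$ for $[3\sigma_j/4,\infty)$. Let $W$ be their span, $P_W$ the orthogonal projection on $W$, and $N_W$ its normal cone.

With $A=I+N_W$, system (1.3) becomes the system for $A=I$ with data $P_WB$ and $P_Wg$. For $j\le J'$,
$$\sigma_j(P_WB)\ge\tfrac34\sigma_j,\qquad\tau_j(P_WB)=0,\qquad\frac{\sigma_j}{j\varepsilon}\ge2.$$
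Applying (2.14) to $P_WB$, after rescaling, we obtain
$$C(\mathcal N+1)\ge\sum_{j\le J'}\log\frac{3\sigma_j}{4j\varepsilon}\ge\frac12\sum_{j\le J'}\log\frac{\sigma_j}{j\varepsilon}\ge\frac16\sum_{j\ge1}\log^+\frac{\sigma_j}{j\varepsilon}.$$
All operators used in the lower bounds are subdifferentials, and the proof is complete. ∎

**Corollary 2.1** *A fixed finite number of calls to the resolvent of $T$ yields $(I+BTB^*)^{-1}g$ exactly, for all admissible $T$, if and only if $B^*B$ is a multiple of the identity.*

**Proof.** One call suffices if $\rho=0$, and Lemma 2.4 applies if $\rho>0$. ∎

## 3 Application to discrete image denoising

Consider a square image $g$ with $N\ge4$ pixels, and the problem
$$\min_{u\in\mathbb R^N}\Big\{\phi(\nabla u)+\frac12\|u-g\|^2\Big\}.\tag{3.1}$$
Here $\nabla:\mathbb R^N\to\mathbb R^{2N}$ is the forward-difference gradient with Neumann conditions. This is (1.1) with $A=I$, $B^*=\nabla$ and $T=\partial\phi$.

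For isotropic total variation with weight $\beta$, we have $T_\lambda(\xi)=P_\Omega(\xi/\lambda)$, where $\Omega$ is a product of $N$ discs of radius $\beta$. We may therefore take $R=\beta\sqrt N$. The proof of Theorem 2.1(a) uses only bounds on the spectrum of $Q$, and here $0\le Q\le8I$. The scheme (2.1) becomes
$$\begin{cases}u_n=g-\nabla^*y_n,\\ h_n=P_\Omega\big(y_n+\frac{n+1}4\nabla u_n\big)-y_n,\\ y_{n+1}=y_n+\big(2I+(n+1)(n+2)Q\big)^{-1}\big(4I+(n+1)Q\big)h_n.\end{cases}\tag{3.2}$$
By the Woodbury identity, the linear system can be solved with discrete cosine transforms. For every image and every resolution, the root mean square error satisfies
$$\frac{\|u_n-u^*\|}{\sqrt N}\le\frac{2\sqrt2\,\beta}{2n+1}.$$

Suppose next that $\phi$ is a general convex regularizer, available only through its proximal mapping, and that $\varepsilon\le R/2$. The operator $\nabla$ has rank $N-1$, and at least $N/3$ of its singular values lie in $[\sqrt2,\sqrt8]$. Thus $m=N-1$, and Theorem 2.2 gives
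$$\mathcal N_0\asymp N\log\Big(1+\frac R{N\varepsilon}\Big).$$
So (2.1) has the optimal order as long as $\varepsilon\ge R/N$.

One-dimensional signals of length $N\ge4$ behave differently. There $E=\mathbb R^{N-1}$, $\sigma_j=2\cos\frac{\pi j}{2N}$ and $\tau_j=2\sin\frac{\pi j}{2N}$. Hence $m\asymp\sqrt N$, and
$$\mathcal N_0\asymp\sqrt N\log\Big(1+\frac R{\sqrt N\,\varepsilon}\Big).$$
At high accuracy each digit costs about $\sqrt N$ calls, although the condition number $\sigma_1/\tau_1$ is of order $N$.

**Remark 3.1** *In constrained boundary value problems $B$ is often compact. If $\sigma_j$ is of order $j^{-s}$ with $s>0$, then Theorem 2.2 gives a complexity of order $\varepsilon^{-1/(1+s)}$, against the bound $\varepsilon^{-1}$ for accelerated splitting. When $B^*$ is the embedding of $H^1_0$ into $L^2$ on a bounded domain of $\mathbb R^d$, the order is $\varepsilon^{-d/(d+1)}$.*

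**Remark 3.2** *The lower bounds concern deterministic methods that treat $T$ as a black box. They do not restrict a method designed for one particular regularizer. Unlike (2.1), the method of Step 2 solves an auxiliary optimization problem between calls, and we make no claim about its arithmetic cost.*

## References

[1] A. Alotaibi, P. L. Combettes and N. Shahzad, *Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set*, SIAM J. Optim. 24 (2014), p. 2076-2095.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[3] A. Beck and M. Teboulle, *A fast dual proximal gradient algorithm for convex minimization and applications*, Oper. Res. Lett. 42 (2014), p. 1-6.

[4] S. Becker, J. Fadili and P. Ochs, *On quasi-Newton forward-backward splitting: proximal calculus and convergence*, SIAM J. Optim. 29 (2019), p. 2445-2481.

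[5] A. Bermúdez and C. Moreno, *Duality methods for solving variational inequalities*, Comput. Math. Appl. 7 (1981), p. 43-58.

[6] R. I. Boţ, E. R. Csetnek, A. Heinrich and C. Hendrich, *On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems*, Math. Program. 150 (2015), p. 251-279.

[7] S. Bubeck, Y. T. Lee and M. Singh, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187 (2015).

[8] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision 40 (2011), p. 120-145.

[9] G. M. Chari, U. Jang, E. K. Ryu and B. Açıkmeşe, *Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions*, preprint (2026).

[10] M. Fukushima, *The primal Douglas-Rachford splitting algorithm for a class of monotone mappings with application to the traffic equilibrium problem*, Math. Program. 72 (1996), p. 1-15.

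[11] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas-Rachford splitting and ADMM*, IEEE Trans. Automat. Control 62 (2017), p. 532-544.

[12] Z. Huang, L. Khachiyan and K. Sikorski, *Approximating fixed points of weakly contracting mappings*, J. Complexity 15 (1999), p. 200-213.

[13] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. 44 (2015), p. 1573-1582.

[14] A. Moudafi, *A duality algorithm for solving general variational inclusions*, Adv. Model. Optim. 13, no. 2 (2011).

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[16] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. 185 (2021), p. 1-35.

[17] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning (2022).

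[18] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, *The method of inscribed ellipsoids*, Soviet Math. Dokl. 37 (1988), p. 226-230.

[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems 29 (2016).
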